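# A Short Convergence Proof for Decentralized Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Chen, Yu, Zou, Yu and Cheng for DWFL, a decentralized wireless federated learning algorithm with differential privacy. We measure all quantities in one norm, which averages over workers, rounds and randomness. In this norm the disagreement between workers obeys a single scalar inequality, which one use of convexity solves. No matrix powers, geometric series or Lyapunov function are needed. We recover the original constants, with a larger coefficient on the gradient term. We also repair two misprints and an unstated dependence on the averaging rate, and show by examples that repairs are necessary.

## I. Introduction

Federated learning lets the devices of an IoT network train a common model while keeping their data. In the DWFL algorithm of Chen et al. [1], this happens without a server. All workers broadcast noisy parameters at once, and the wireless channel adds them up. The main theorem of [1] (Theorem 4.2) bounds the squared gradients along the average model for smooth nonconvex losses.

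Its proof rests on six lemmas, and its length has two sources. First, the iteration is unrolled into sums of matrix powers, which are estimated by two imported inequalities. Second, the disagreement between workers is bounded by the full gradients, so the quantity being estimated reappears and must be absorbed. Can both steps be dropped without losing the constants?

We show that they can. Our contributions are these:

- We give a self-contained proof. For four or more workers it consists of Lemmas 4.1 and 4.2, each a few lines long. One further estimate keeps the same constants for three workers.
- We raise the coefficient of the gradient term to $\gamma/2$ and make the role of the averaging rate explicit.
- We give a counterexample to the printed statement for each correction that we make.

The privacy analysis of [1] is independent of this theorem, and we do not revisit it.

## II. Related Work

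Lian et al. [2] analyzed nonconvex decentralized SGD by combining a descent inequality with a disagreement bound. Tang et al. [3] extended this approach to compressed communication, and [1] follows their proof. Our Lemma 4.1 is their standard descent inequality, proved here in full. Koloskova et al. [4] treated changing topologies through a recursion for the disagreement, and Takezawa et al. [5] sharpened the dependence on the topology.

The closest arguments are those of Vlaski and Sayed [6] and Li and Wai [7], whose disagreement bounds do not involve the global gradient. We take from [6] both the projection of the gradients and the convexity step weighted by the mixing rate. There the resulting recursion is iterated, a step that we avoid. These two papers assume a heterogeneity bound for each worker and have no transmitted noise, so their results do not contain the theorem of [1]. Privacy noise that cancels in the network average was studied in [8].

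Estimating the norm of an entire trajectory is the small-gain method of control theory, used in decentralized optimization by Nedić et al. [9], among others. The tools below are therefore known. Our contribution is to combine them into a short proof with the exact constants, and to settle the three-worker case.

## III. Preliminaries and Model

There are $N\ge2$ workers, who minimize
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D_i}F_i(x;\xi),\qquad x\in\mathbb R^d .$$
In round $t$, worker $k$ sends a vector $x'_{k,t}$ masked by privacy noise $z_{k,t}$. After the phase and power alignment of [1], worker $i$ receives
$$v_{i,t}=c\sum_{k\ne i}(x'_{k,t}+z_{k,t})+m_{i,t},\tag{1}$$
where $c>0$ is the alignment constant and $m_{i,t}$ is channel noise.

In the notation of [1], $z_{k,t}=|h_k|\sqrt{\beta_kP_k}\,\mathcal G_k^{(t)}/c$ with $\mathcal G_k^{(t)}\sim\mathcal N(0,\sigma^2I)$, and
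$$\sigma_z^2=\max_k\frac{|h_k|^2\beta_kP_k\sigma^2}{c^2}+\frac{\sigma_m^2}{c^2(N-1)^2}.$$
All samples and noises are drawn independently. Beyond this, we use only $\mathbb Ez_{k,t}=0$ and $\mathbb E\|z_{k,t}\|^2\le d\sigma_z^2$.

**Definition 3.1.** For sequences $A=(A_t)_{0\le t<T}$ and $B=(B_t)_{0\le t<T}$ of random $d\times N$ matrices, let
$$\langle A,B\rangle_*=\frac1{TN}\sum_{t=0}^{T-1}\mathbb E\langle A_t,B_t\rangle_F,\qquad \|A\|_*^2=\langle A,A\rangle_* .$$
A vector is identified with the matrix having that vector in every column. We write $\bar A_t$ for the average column of $A_t$, and put $\hat A_t=A_t-\bar A_t$.

These two parts are orthogonal, so
$$\|A\|_*^2=\|\bar A\|_*^2+\|\hat A\|_*^2.\tag{2}$$

Table I lists the matrices that we use. Our parameter $x_{i,t}$ is $x_i^{(t-1/2)}$ in [1], and $\bar x_t$ is its average over $i$.

**Table I. Notation**

| Matrix | Column $i$ | Meaning |
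|---|---|---|
| $X_t$ | $x_{i,t}$ | local parameter |
| $Z_t$ | $z_{i,t}$ | privacy noise |
| $G_t$ | $g_{i,t}$ | stochastic gradient |
| $V_t$ | $\nabla f(\bar x_t)$ | global gradient |
| $H_t$ | $\nabla f_i(\bar x_t)-\nabla f(\bar x_t)$ | heterogeneity |
| $U_t$ | $\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)$ | error from disagreement |
| $\Xi_t$ | $g_{i,t}-\nabla f_i(x_{i,t})$ | sampling noise |

## IV. Algorithm and Analysis

DWFL [1, Algorithm 1] has step size $\gamma>0$ and averaging rate $\eta\in(0,1]$, and starts from $X_0=0$. In round $t$, worker $i$ does the following.

1. Compute $g_{i,t}=\nabla F_i(x_{i,t};\xi_{i,t})$ from a fresh sample.
2. Set $x'_{i,t}=x_{i,t}-\gamma g_{i,t}$.
3. Broadcast $x'_{i,t}+z_{i,t}$ and receive $v_{i,t}$.
4. Set
$$x_{i,t+1}=x'_{i,t}+\eta\Big(\frac{v_{i,t}-m_{i,t}}{c(N-1)}-x'_{i,t}-z_{i,t}\Big).$$

Step 4 is Eq. (7) of [1] with its term $\Phi_i^{(t,i)}$ written out. That rule subtracts the realized channel noise, and we analyze it as defined there.

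Put
$$p=\frac{\eta N}{N-1},\qquad q=|1-p| .$$
Any vectors $u_1,\dots,u_N$ satisfy $\frac1{N-1}\sum_{k\ne i}u_k-u_i=-\frac N{N-1}(u_i-\bar u)$. By (1), the algorithm is therefore
$$\bar x_{t+1}=\bar x_t-\gamma\bar G_t,\qquad \hat X_{t+1}=(1-p)(\hat X_t-\gamma\hat G_t)-p\hat Z_t.\tag{3}$$

### A. Basic Estimates

We work under the assumptions of [1].

**Assumption 4.1.** Each $\nabla f_i$ is $L$-Lipschitz. The stochastic gradients are unbiased, and for all $i$ and $x$,
$$\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_f^2,\qquad \frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .$$

In particular, all iterates have finite second moments. The Lipschitz condition and (2) give
$$\|\bar U\|_*^2+\|\hat U\|_*^2\le L^2\|\hat X\|_*^2.\tag{4}$$

Put $M=V+\bar U$. Since $G=V+H+U+\Xi$ and $\bar H=\hat V=0$, we have
$$\bar G=M+\bar\Xi,\qquad \hat G=H+\hat U+\hat\Xi .$$
Given $X_t$, the columns of $\Xi_t$ are independent and centered. Hence
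$$\|\bar G\|_*^2\le\|M\|_*^2+\sigma_f^2/N,\tag{5}$$
$$\|\hat G\|_*^2\le\sigma_f^2+\|H+\hat U\|_*^2\le\sigma_f^2+3\zeta^2+\tfrac32\|\hat U\|_*^2.\tag{6}$$

Finally, square the second equation of (3) and average over $t<T$. Because $\hat X_0=0$, the left side is at least $\|\hat X\|_*^2$. The columns of $Z_t$ are centered and independent of each other and of $(X_t,G_t)$. So the cross term vanishes, and $p^2\|\hat Z\|_*^2\le p^2(1-\frac1N)d\sigma_z^2\le pd\sigma_z^2$. Thus
$$\|\hat X\|_*^2\le q^2\|\hat X-\gamma\hat G\|_*^2+pd\sigma_z^2.\tag{7}$$

### B. Analysis on Convergence Rate

Let $C_2=\big(\frac{N-1}N\big)^2$ as in [1]. Throughout this part, $C$ and $\gamma$ satisfy
$$C\ge C_2\max\Big\{1,\frac{1-\eta}\eta\Big\}^2,\qquad K:=1-6CL^2\gamma^2>0.\tag{8}$$
The choice $C=C_2$ is allowed whenever $\eta\ge\frac12$. Since $C\ge\frac14$, we have $\gamma L<1$. Put
$$\Delta=f(\bar x_0)-\mathbb Ef(\bar x_T),\qquad R=\frac{2C\gamma^2(\sigma_f^2+3\zeta^2)+2d\sigma_z^2}{K}.$$

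We begin with the average model.

**Lemma 4.1.** *Let $S=\|\bar U\|_*^2-(1-\gamma L)\|M\|_*^2$. Then*
$$\|V\|_*^2\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma_f^2}N+S .$$

*Proof.* Integrating the $L$-Lipschitz gradient from $\bar x_t$ to $\bar x_{t+1}$ gives
$$f(\bar x_{t+1})-f(\bar x_t)\le-\gamma\langle\nabla f(\bar x_t),\bar G_t\rangle+\tfrac12L\gamma^2\|\bar G_t\|^2 .$$
Take expectations, average over $t$ and use (5):
$$-\frac{2\Delta}{\gamma T}\le-2\langle V,M\rangle_*+\gamma L\Big(\|M\|_*^2+\frac{\sigma_f^2}N\Big).$$
Now substitute $-2\langle V,M\rangle_*=\|\bar U\|_*^2-\|V\|_*^2-\|M\|_*^2$. ∎

It remains to bound $S$. The hypothesis of the next lemma always holds when $N\ge4$.

**Lemma 4.2.** *If $p\le\frac43$, then $S\le L^2R$.*

*Proof.* Convexity of the squared norm, with weights $q$ and $1-q$, gives
$$q^2\|\hat X-\gamma\hat G\|_*^2\le q\|\hat X\|_*^2+\frac{q^2\gamma^2}{1-q}\|\hat G\|_*^2 .$$
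So (7) yields
$$\|\hat X\|_*^2\le\Big(\frac q{1-q}\Big)^2\gamma^2\|\hat G\|_*^2+\frac p{1-q}\,d\sigma_z^2\le C\gamma^2\|\hat G\|_*^2+2d\sigma_z^2 .$$
To check the last step, note that $p\le1$ gives $1-q=p$ and $q/p\le(1-\eta)/p\le\sqrt C$. If $1<p\le\frac43$, then $q\le\frac13$, so $q/(1-q)\le\frac12\le\sqrt C$ and $p/(1-q)\le2$.

By (6) and (4),
$$\big(1-\tfrac32CL^2\gamma^2\big)\|\hat X\|_*^2\le C\gamma^2(\sigma_f^2+3\zeta^2)+2d\sigma_z^2 .$$
Hence $S\le\|\bar U\|_*^2\le L^2\|\hat X\|_*^2\le L^2R$. ∎

For $N\ge3$, the only case left is $N=3$ with $\eta>\frac89$. Here convexity loses too much in the coefficient of $\sigma_z^2$, so we expand the square in (7) instead.

**Lemma 4.3.** *If $N=3$ and $p>\frac43$, then $S\le L^2R$.*

*Proof.* Put $a=\gamma L$, $y=L\|\hat X\|_*$ and $\kappa=\frac1{TN}\sum_{t<T}|\mathbb E\langle\hat X_t,H_t\rangle_F|$. As $q\le\frac12$ and $p\le\frac32$, inequality (7) gives
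$$3\|\hat X\|_*^2\le2\gamma\|\hat X\|_*\|\hat U\|_*+2\gamma\kappa+\gamma^2\|\hat G\|_*^2+6d\sigma_z^2.\tag{9}$$

The matrix $H_{t+1}$ depends only on $\bar x_{t+1}$, so it is independent of $Z_t$. By (3),
$$\mathbb E\langle\hat X_{t+1},H_{t+1}\rangle_F=(1-p)\,\mathbb E\big[\langle\hat X_t,H_t\rangle_F+\langle\hat X_t,H_{t+1}-H_t\rangle_F-\gamma\langle\hat G_t,H_{t+1}\rangle_F\big].$$
The difference $H_{t+1}-H_t$ is obtained by centering the columns $\nabla f_i(\bar x_{t+1})-\nabla f_i(\bar x_t)$, each of norm at most $a\|\bar G_t\|$. Take absolute values, average, and use $\hat X_0=0$ and Cauchy–Schwarz. This gives $2\kappa\le\kappa+\gamma y\|\bar G\|_*+\gamma\zeta\|\hat G\|_*$.

Insert this bound on $\kappa$ in (9) and multiply by $L^2$:
$$3y^2\le2ay\|\hat U\|_*+a^2\big(2y\|\bar G\|_*+2\zeta\|\hat G\|_*+\|\hat G\|_*^2\big)+6L^2d\sigma_z^2 .$$
Apply $2uv\le u^2+v^2$ to the three products (with $u=ay$ in the first), and then (5) and (6):
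$$(3-2a^2)y^2\le(1+3a^2)\|\hat U\|_*^2+a^2\|M\|_*^2+\tfrac73a^2(\sigma_f^2+3\zeta^2)+6L^2d\sigma_z^2 .$$

Since $C\ge\frac49$, condition (8) gives $a^2<\frac38$. Therefore $1+3a^2\le3-2a^2$ and $a^2\le1-a$. Also $\frac73\le6C$ and $3-2a^2\ge3K$. Dividing by $3-2a^2$, we get
$$y^2\le\|\hat U\|_*^2+(1-a)\|M\|_*^2+L^2R,$$
and (4) finishes the proof. ∎

The convergence theorem now follows.

**Theorem 4.1.** *Let $0<\eta\le1$, with $\eta\le\frac23$ if $N=2$. Under Assumption 4.1 and (8), DWFL satisfies, for every $T\ge1$,*
$$
\begin{aligned}
\frac\gamma2\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le{}&f(\bar x_0)-\mathbb Ef(\bar x_T)+\Big(\frac{L\gamma^2}{2N}+\frac{CL^2\gamma^3}{1-6CL^2\gamma^2}\Big)\sigma_f^2T\\
&+\frac{3\gamma^3L^2TC\zeta^2}{1-6CL^2\gamma^2}+\frac{\gamma L^2dT\sigma_z^2}{1-6CL^2\gamma^2}.
\end{aligned}\tag{10}
$$

*Proof.* Lemma 4.2 or Lemma 4.3 applies, so $S\le L^2R$. Substitute this in Lemma 4.1 and multiply by $\gamma T/2$. ∎

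**Remark 4.1 (Comparison with [1]).** Theorem 4.2 of [1] is (10) with $C=C_2$ and the smaller left coefficient $\frac\gamma2-3\gamma^3L^2C_2/K$. Its point $x^*$ is our $\bar x_T$. The printed statement needs three corrections.

- It has $\zeta$ in place of $\zeta^2$. The proof in [1] has $\zeta^2$ until its last line.
- Its hypotheses, $L\le1$ and $12C_2L^2<1$, omit $\gamma$, although the proof uses $\gamma L\le1$ and $K>0$. We need only $K>0$. For $C=C_2$ this follows from $12C_2L^2\gamma^2<1$, and from the printed hypotheses whenever $\gamma\le1$.
- It gives no range for $\eta$. The proof replaces $1/p^2=C_2/\eta^2$ by $C_2$, which corresponds to $\eta=1$. It also uses a lemma from [3] that requires $p\le1$.

Theorem 4.1 covers both readings of the last point. It holds with $C=C_2$ for all $N\ge3$ and $\eta\in[\frac12,1]$, and with $C=C_2/\eta^2$ for all $N\ge2$ and $p\le1$. For $N=2$ the inequality is false at $\eta=1$, and we make no claim for $\frac23<\eta<1$.

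A suitable step size gives the rate announced in [1]. We let the noise level scale with $\gamma$, which keeps the per-round privacy budget of [1, Theorem 4.1] fixed for a fixed gradient bound.

**Corollary 4.1.** *Take $\eta$ and $C$ as in Theorem 4.1. Let $\sigma_f>0$, and let $C_4>0$ satisfy $C_4\ge f(0)-\inf f$. Suppose that $T\ge24CC_4NL/\sigma_f^2$, $\gamma=\sigma_f^{-1}\sqrt{2C_4N/(LT)}$ and $\sigma_z\le\nu\gamma$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2\le2\sigma_f\sqrt{\frac{2C_4L}{TN}}+\frac{8C_4NL}{T\sigma_f^2}\Big(C(\sigma_f^2+3\zeta^2)+d\nu^2\Big).$$

*Proof.* The condition on $T$ gives $K\ge\frac12$. Divide (10) by $\gamma T/2$ and substitute. ∎

## V. Worked Examples

The following examples show that the printed inequality of [1] fails without the corrections above. They are not used in the proof. Take $d=1$, $\sigma_f=0$ and $L=\frac14$, so that the printed hypotheses hold. There is no noise unless stated.

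**Step size.** Let every $f_i$ be zero, so that any $\zeta>0$ is admissible. If $6C_2L^2\gamma^2>1$, the left side is zero and the right side is negative.

**Power of $\zeta$.** Fix $\gamma$ with $K>0$, and let $\eta=1$, $T=2$ and
$$f_i'(x)=\tfrac L3(2x+|x|)+\zeta b_i,\qquad \sum_ib_i=0,\qquad \sum_ib_i^2=N .$$
Then $\bar x_0=\bar x_1=0$, so the left side is zero. Since $x_{i,1}=\gamma\zeta b_i/(N-1)$, the point $\bar x_2$ is a fixed negative multiple of $\zeta$. Thus $\Delta=-L\bar x_2^2/6$ is a negative multiple of $\zeta^2$. For large $\zeta$, no term linear in $\zeta$ can offset it.

**Small averaging rate.** Let $f_1'(x)=L\max\{-1,\min\{1,x-1\}\}$, let the other $f_i$ be zero, and take $\zeta=L$. If $\eta=0$ and $\gamma L\le1$, worker 1 stays in $[0,1]$ and the others stay at $0$. Hence $|f'(\bar x_t)|\ge L/(2N)$ and $\Delta\le L$.

The left side is then at least $(\frac\gamma2-O(\gamma^3))TL^2/(4N^2)$, while the right side is at most $L+O(\gamma^3)T$. The inequality fails once we fix $\gamma$ small and then $T$ large. By continuity it also fails for small $\eta>0$, so $C$ must depend on $\eta$.

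**Two workers.** Let $N=2$, $\eta=1$, $\zeta=0$ and $f_1'(x)=f_2'(x)=L(\max\{x,0\}-1)$. Take $z_{i,t}\sim\mathcal N(0,1)$ and $\sigma_z=1$. Fix $T$ and let $\gamma\to0$.

By (3), each $x_{i,t}$ converges in mean square to an $\mathcal N(0,2t)$ variable, so $\mathbb E\bar G_t\to L(\sqrt{t/\pi}-1)$. Also $\Delta=\gamma f'(0)\sum_{t<T}\mathbb E\bar G_t+O(\gamma^2)$. The right side divided by $\gamma$ therefore tends to $L^2\sum_{t<T}(2-\sqrt{t/\pi})$, which is negative for large $T$. The left side is nonnegative for small $\gamma$, so the inequality fails for every fixed $C$.

## VI. Conclusion

We proved the convergence theorem for DWFL from a descent inequality and one scalar inequality for the disagreement. Centering the gradients removes the global gradient from the second inequality, and averaging over time inside the norm removes the recursion. A natural next step is to treat receivers that cannot subtract their channel noise, which then enters the average model.
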